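# Minimal Clustering Modification under Quality and Size Bounds via Budgeted Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a clustering is already in use, and its owner wants tighter clusters of at most $u$ points each. Kuo et al. (2017) ask for the repair that moves the fewest points and search for it with a constraint solver. We give a deterministic polynomial-time algorithm, for any metric and any number of clusters, that **never pays more for moves than the optimal repair**, even when each point has its own moving cost. In exchange, clusters may have $\lceil(1+\varepsilon)u\rceil$ points, and the requested diameter, $k$-median cost or $k$-means cost may be exceeded by a factor polynomial in $1/\varepsilon$. The size cap and the diameter bound must be common to all clusters. Unless P = NP, no such guarantee is possible with cluster-specific diameters or caps, or with split, balance or minimum-size constraints. Without a size cap, we also obtain constant-factor approximations for label-consistent $k$-median and $k$-means that exceed neither the relabeling budget nor the number of centers.

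## Introduction

Imagine a company that has divided its customers among $k$ service teams. Over time some territories have become sprawling and some teams overloaded. Clustering again from scratch would fix both faults, but every customer who changes team costs money. The company wants the cheapest set of transfers after which the territories are compact and no team is overloaded.

Kuo et al. (2017) call this *minimal clustering modification*. The user edits a summary of the clustering, and the task is to satisfy the edited summary with the fewest moves. They prove that feasibility alone is NP-complete for diameter bounds on two features, and they solve the problem by constraint programming. They leave point-specific moving costs to future work.

Their hardness result forces an efficient algorithm to relax the summary. It leaves open whether the algorithm must also give up minimality, which is the reason for modifying in the first place. We study this question for the following problem.

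**Problem 1. Minimal Clustering Modification with Quality and Size Bounds.**

*Input:* A set $P$ of $n$ points, a finite set $F$ of candidate sites, a rational metric $d$ on $P\cup F$, an initial clustering $\Pi:P\to\{1,\dots,k\}$, and integer moving costs $w(p)\ge0$. The summary consists of a size cap $u$, a bound $Q$, and a nondecreasing, efficiently computable loss $g:[0,\infty)\to[0,\infty]$ with $g(0)=0$.

*Output:* A clustering $\Pi'$ and centers $y_1,\dots,y_k\in F$ that solve

$$
\begin{array}{ll}
\text{minimize} & \sum_{p:\,\Pi'(p)\ne\Pi(p)} w(p)\\[2pt]
\text{subject to} & \sum_p g\big(d(p,y_{\Pi'(p)})\big)\le Q,\qquad |\Pi'^{-1}(c)|\le u\ \text{ for all } c.
\end{array}
$$

Points may coincide, clusters may be empty, and two clusters may use the same site. We write $B^*$ for the optimal value.

Our contributions are the following.

- For every feasible instance we find, in polynomial time, a modification of cost **at most $B^*$**. Its clusters have at most $\lceil(1+\varepsilon)u\rceil$ points, and its loss is at most $24Q$ once distances are divided by $O(\varepsilon^{-6})$. This is our main result (Theorem (2)).
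- We show that exact minimality is NP-hard for five other kinds of feedback proposed by Kuo et al., even on a line and with a relaxed summary (Theorem (1)).
- We show that, up to these relaxations, the cost of assigning points to centers under a common cap can be replaced by a network flow in which each center is one unit (Theorem (3)).
- Without a cap, we give constant-factor approximations for $k$-median and $k$-means under an exact relabeling budget (Theorem (4)). This answers questions of Chakraborty et al. (2025). For a common diameter bound alone we obtain the best possible factor, 2 (Theorem (5)).

After reviewing related work and the types of feedback, we present the hardness results and then the flow formulation. All proofs are in the Appendix.

## Related Work

**Label-Consistent Clustering** bounds the number of points whose center changes. Chakraborty et al. (2025) and Gadekar, Gionis, and Marette (2025) give constant factors for $k$-center. For $k$-median, Chakraborty et al. obtain cost $O(\log k)(\mathrm{OPT}+\mathrm{HIST})$, where HIST is the cost of the old clustering. They obtain $10\,\mathrm{OPT}+\mathrm{HIST}$ by exceeding the budget or opening an extra center, and they show that the natural linear program has an unbounded gap otherwise. They ask about $k$-means, and about labels that are names rather than centers, as in Problem 1.

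Gadekar et al. (2026) obtain constant factors in a more lenient model where old clusters merge for free. For label-consistent $k$-median their algorithm is only fixed-parameter tractable in $k$, and they report that no algorithm is known for label-consistent $k$-means. None of these results bounds cluster sizes.

**Capacitated Clustering** corresponds to $w=0$. Constant factors for $k$-median with capacities exceeded by $1+\varepsilon$ are due to Byrka, Rybicki, and Uniyal (2016) and Demirci and Li (2016); see also Dai and Li (2026). Without violation, the best published factor we know is $O(\log k)$ (Adamczyk et al. 2019). We do not improve these factors. We show that a guarantee of the first kind survives an exact modification budget and holds for every monotone loss.

**Borrowed Techniques.** Our construction uses several known ideas:

- random pivoting (Ailon, Charikar, and Newman 2008) and scale-by-scale forests of balls (Bajpai et al. 2021);
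- robust single linkage (Chaudhuri and Dasgupta 2010);
- greedy selection by radius (Mettu and Plaxton 2003) and block shifting (Shmoys and Tardos 1993);
- separate treatment of regions that need few centers and regions that need many (Li 2015; Demirci and Li 2016).

Lemma 2 is a version of the cycle cancelling of Orda and Sprintson (2004) and Guo et al. (2015), with a cycle search like that of El Maalouly (2023). Theorem (5) combines the threshold method of Hochbaum and Shmoys (1986) with a matching, as Chen et al. (2016) do for matroid center.

## Types of Feedback

Problem 1 expresses the following requests.

- **Shrink diameters.** Suppose every cluster must have diameter at most $\delta_t>0$ in feature $t$. Put $d(p,p')=\max_t|p_t-p'_t|/\delta_t$ and $F=P$. Let $g$ be $0$ on $[0,1]$ and $\infty$ beyond. A clustering that meets the request has loss $0$ when each cluster is centered at one of its members.
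- **Bound within-cluster distances.** The losses $g(x)=x$ and $g(x)=x^2$ give the $k$-median and $k$-means costs. Making $g$ infinite beyond a threshold adds a radius bound in the same metric.
- **Cap cluster sizes.** Taking $u=\lceil n/k\rceil$ asks that no cluster be larger than necessary. Taking $u=n$ removes the cap.

Kuo et al. also allow cluster-specific bounds, minimum distances between clusters (*splits*), balanced binary features, and minimum sizes. The next section explains why Problem 1 omits them.

## Complexity of Modification Under Other Feedback

**Theorem (1).** *Fix $\lambda\ge1$. Consider points on a line, unit moving costs and a diameter bound common to all clusters, together with any one of the following constraints.*

| | Constraint | Relaxed form |
|---|---|---|
| (a) | Specified clusters have a smaller diameter bound | That bound is multiplied by $\lambda$ |
| (b) | Specified clusters have a size cap | The cap is multiplied by a factor below $3/2$ |
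| (c) | Points in different clusters are at least 1 apart | They are at positive distance |
| (d) | Each cluster is half red and half blue | Each nonempty cluster has both colors |
| (e) | Each cluster has at least $\ell$ points | Each nonempty cluster has at least $\ell/\lambda$ points |

*Unless P = NP, no polynomial-time algorithm returns, on every feasible instance, a clustering that moves at most the optimal number of points, exceeds the common diameter bound by at most a factor $\lambda$, and meets the relaxed constraint.*

In the instances for (c), (d) and (e), a feasible clustering is easy to write down. The difficulty comes entirely from minimality.

## Network Flow Formulation

The feedback in Problem 1 behaves differently.

**Theorem (2).** *For $0<\varepsilon\le1$ there is $\lambda=O(\varepsilon^{-6})$ with the following property. Given a feasible instance of Problem 1, a deterministic algorithm running in time polynomial in the input size and $1/\varepsilon$ returns $\Pi'$ and $y_1,\dots,y_k$ such that*

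$$
\sum_{p:\,\Pi'(p)\ne\Pi(p)}w(p)\le B^*,\qquad
\max_c|\Pi'^{-1}(c)|\le\lceil(1+\varepsilon)u\rceil,\qquad
\sum_p g\!\left(\frac{d(p,y_{\Pi'(p)})}{\lambda}\right)\le24Q .
$$

Thus diameters and $k$-median cost are within $O(\varepsilon^{-6})$ of the request, and $k$-means cost is within $O(\varepsilon^{-12})$. These factors do not depend on $n$, $k$, the number of features, or the quality of $\Pi$.

### Objects Used in the Model

A *placement* is a tuple $S=(y_1,\dots,y_k)$ of sites, whose entries we call centers. We write $|S\cap U|$ for the number of indices $c$ with $y_c\in U$. An *assignment* sends points to centers, and the *load* of a center is the number of points it receives.

A family of sets is *laminar* if any two members are nested or disjoint. A **surrogate** consists of:

- a laminar family $\mathcal L$ of nonempty subsets of $F$ that includes all singletons;
- a nonnegative, nonincreasing, convex function $\varphi_U$ on $\{0,\dots,k\}$ for each $U\in\mathcal L$, and a constant $\Lambda_0\ge0$;
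- at most $k$ *tokens*, each with a nonnegative cost for every maximal member of $\mathcal L$.

Its value on a placement is

$$
\Lambda(S)=\Lambda_0+\sum_{U\in\mathcal L}\varphi_U(|S\cap U|)+\mathrm{tok}(S).
$$

Here $\mathrm{tok}(S)$ is the least cost of matching all tokens to distinct centers, where a token pays its cost for the maximal set containing its center.

### Encoding the Summary

The next theorem replaces both the loss and the cap by a surrogate.

**Theorem (3).** *Let $M\ge6$ be an integer dividing $u$, and let $u\le n\le ku$. Suppose that distances are integers and that $g$ is finite and vanishes on $[0,1)$. There is an integer $\lambda_1=O(M^5)$, depending only on $M$, for which one can compute in polynomial time a list of surrogates such that every placement $S$ satisfies the following.*

*(a) If some assignment to $S$ has loads at most $u$ and total loss at most $Q$, then some surrogate in the list has $\Lambda(S)\le2Q$.*

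*(b) For every surrogate in the list, some assignment $\beta$ to $S$ has loads at most $(1+4/M)u$ and satisfies $\sum_p g(d(p,\beta(p))/\lambda_1)\le2\Lambda(S)$.*

The surrogate has three layers, according to how many points a neighborhood contains. With far fewer than $u$ points, it only matters whether a center is present. With about $u$ points, the exact number of centers matters. With far more than $u$ points, the number of centers needed can be rounded down, and tokens represent this demand.

The assignment $\beta$ ignores the initial labels. The following lemma lets us restore them by using a little extra capacity, with no extra moves.

**Lemma 1.** *Let $b$ and $M$ be positive integers. Let $\sigma$ assign all points and let $\tau$ assign a subset $K$, both with loads at most $b$. Then $\tau$ extends to all points with loads at most $b+\lceil b/M\rceil$, as follows. Each $p\notin K$ has a chain $p=p_1,p_2,\dots,p_j$ with $j\le M$, $p_2,\dots,p_j\in K$ and $\sigma(p_i)=\tau(p_{i+1})$ for $i<j$. The point $p$ is sent to $\sigma(p_j)$, and different chains are disjoint.*

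### Encoding the Objective

Each label $c$ chooses an *option* $(y,K_c)$. It consists of a site $y$ and a set $K_c\subseteq\Pi^{-1}(c)$ of at most $u$ points to keep. Its *price* is $w(\Pi^{-1}(c)\setminus K_c)$ and its *charge* is $\sum_{p\in K_c}g(d(p,y))$.

Each label sends one unit of flow through its option, up the laminar family, and on to a token or a sink. We must respect a bound on total price exactly, while approximating the total charge plus $\Lambda(S)$.

**Lemma 2.** *Consider a network with unit-capacity arcs, integer supplies, nonnegative integer prices and nonnegative rational costs. Suppose some integral flow has price at most a given integer $B$ and cost at most a given $C$. For $0<\delta\le1$, an integral flow of price at most $B$ and cost at most $(2+\delta)C$ can be found in time polynomial in the input size and $1/\delta$.*

### Guarantees Without a Size Cap

Without a cap, the first layer suffices and the constants are smaller. The result also covers the *label-consistent* model, in which each old cluster has a given center and a point counts as moved unless it stays with that center. Newly arrived points, if any, are free to assign.

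**Theorem (4).** *Fix an integer $q\ge1$ and $\varepsilon>0$. Given a budget $B$ and no size cap, the minimum of $\sum_p d(p,y_{\Pi'(p)})^q$ over modifications of cost at most $B$ has a deterministic polynomial-time $(2+\varepsilon)(1+24^q)$-approximation. It uses at most $k$ centers and moving cost at most $B$. The same holds in the label-consistent model.*

For the diameter problem that Kuo et al. prove NP-complete, a direct argument gives the optimal factor.

**Theorem (5).** *Suppose the summary consists only of a common diameter bound $D$ and is feasible. In polynomial time one can find a clustering with diameters at most $2D$ and moving cost at most the optimum. No smaller constant than 2 is possible unless P = NP, even with two features.*

## Conclusions and Future Work

For a common diameter bound, a bound on within-cluster distances and a common size cap, relaxing the summary is enough: an efficient algorithm need not spend anything extra on moves. For the five kinds of feedback in Theorem (1), the stated relaxations are not enough.

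Our constants are large and we have not evaluated the algorithm experimentally. We also do not meet the size cap exactly. Doing so with a constant factor would, already for $w=0$, give a constant factor for capacitated $k$-median with uniform soft capacities. Another open case is a separate cap for each value of a categorical feature, which lies between Theorem (2) and Theorem (1)(d).

## Appendix

### Proof of Theorem (1)

In both reductions the common diameter bound is 2, and the points form groups more than $2\lambda$ apart. Every cluster of a relaxed solution therefore lies within one group.

**Cases (a) and (b).** Vertex cover is NP-complete in graphs of maximum degree three (Garey, Johnson, and Stockmeyer 1976). Take such a graph with no isolated vertices, a target $\kappa$, and any $j\ge1$.

The group of a vertex $v$ has $\deg v$ positions at unit spacing, one for each incident edge. Each position holds $j$ points, initially labeled by that edge. Edge labels have diameter bound $1/(2\lambda)$ in (a) and cap $j$ in (b). There are also $\kappa$ spare labels, initially empty. An edge label can keep at most $j$ points.

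Suppose there is a vertex cover of size at most $\kappa$. Each edge label keeps its points at its endpoint outside the cover, or at either endpoint if both are in the cover. All remaining points lie in groups of the cover, and each such group gives them to a spare label. This solution is feasible, and every edge label keeps $j$ points.

Conversely, suppose every edge label keeps $j$ points in a relaxed solution. It then lies at one of its endpoints. A group $v$ without a spare label needs $\deg v$ edge labels. In (a) this is because each covers only one position. In (b) it is because each holds fewer than $3j/2$ points and $\deg v\le3$. Hence no two such groups are adjacent, and the groups with spare labels form a vertex cover.

**Cases (c), (d) and (e).** Satisfiability is NP-complete when each clause has three distinct literals and each literal occurs exactly twice (Berman, Karpinski, and Scott 2003). Let there be $\nu$ variables and $\mu=4\nu/3$ clauses. Take $\ell=2$ in (c) and (d), and an integer $\ell>2\lambda$ in (e).

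The group of a literal has two positions at distance 1, one for each occurrence. Each position holds one red point labeled by the clause and $\ell-1$ blue points labeled by the variable. There are $2\nu-\mu$ spare labels. A variable label can keep at most $2(\ell-1)$ points, and a clause label at most one.

Given a satisfying assignment, give the whole group of each false literal to its variable label. Make each of the other $2\nu$ positions a cluster. Each clause labels one such position containing its red point, and spare labels take the rest. This solution is feasible, and every label keeps its maximum.

Conversely, suppose every label keeps its maximum in a relaxed solution. Each variable label holds all blue points of one of its two groups. Declare that literal false. No other cluster can lie in this group: it would separate coincident points in (c), have no blue point in (d), and have at most $2<\ell/\lambda$ points in (e). So every clause keeps a point in the group of a true literal.

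In each case, running the supposed algorithm and checking its output would decide the NP-complete problem. ∎

### Proof of Lemma 1

At each center $c$, call $\min\{|\sigma^{-1}(c)|,\,b-|\tau^{-1}(c)|\}$ of the points in $\sigma^{-1}(c)$ *free*. At most $|\tau^{-1}(c)|$ points of $\sigma^{-1}(c)$ remain. Map them injectively into $\tau^{-1}(c)$.

Together these maps form an injection with image in $K$. Iterating it from each $p\notin K$ gives pairwise disjoint sequences without repetitions, each ending at a free point.

If the sequence of $p$ ends at $p_j$ with $j\le M$, send $p$ to $\sigma(p_j)$. Otherwise send a fraction $1/M$ of $p$ to each of $\sigma(p_1),\dots,\sigma(p_M)$.

A free point of $\sigma^{-1}(c)$ adds at most 1 to the load of $c$, and any other point of $\sigma^{-1}(c)$ adds at most $1/M$. Including $\tau$, the load is at most $b+b/M$. Integrality of bipartite flows gives an integral assignment on the same support with loads at most $b+\lceil b/M\rceil$. ∎

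### Proof of Lemma 2

Let there be $m$ arcs, and write $w$ for prices and $c$ for costs. First suppose that the costs and $C$ are integers. We find a flow of price at most $B$ and cost at most $2C$, in time polynomial in the input size and $C$.

Let $f^*$ be the promised flow. Start from a minimum-cost flow $f$, so that $c(f)\le C$. While $w(f)>B$, put

$$\theta=\frac{w(f)-B}{C+1-c(f)}>0 .$$

In the residual network, an unused arc has length $w+\theta c$, and the reverse of a used arc has the negative of that length. The *added cost* of a walk is the total cost of its unused arcs, counted with multiplicity.

We have $w(f)+\theta c(f)=B+\theta(C+1)$, so $f^*-f$ has length at most $-\theta$. It splits into at most $m$ residual cycles, each of added cost at most $c(f^*)\le C$. One of them has length at most $-\theta/m$.

Dynamic programming over the start, the current node, the number of arcs and the added cost finds a shortest closed walk with at most $m$ arcs and added cost at most $C$. Split this walk into at most $m$ simple cycles. One has length at most $-\theta/m^2$, and its added cost is at most $C$. Augmenting along it gives a flow $f'$ with $c(f')\le2C$ and

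$$w(f')-B\le\theta\,\big(C+1-c(f')-1/m^2\big).$$

If $w(f')\le B$, we stop. Otherwise the right side is positive, so $c(f')\le C$ by integrality and we continue from $f'$. The new value of $\theta$ is at most $1-1/(m^2(C+1))$ times the old one. Since $\theta$ always lies between $1/(C+1)$ and the sum of all prices, the number of rounds is polynomial.

For rational costs and $C>0$, apply this procedure to the costs $\lfloor cm/(\delta C)\rfloor$ and the bound $\lfloor m/\delta\rfloor$. The true cost of the result is at most $(\delta C/m)(2m/\delta+m)=(2+\delta)C$. For $C=0$, replace every positive cost by 1. ∎

### Proof of Theorem (3)

#### Notation

Put $a=u/M$ and $H=40M^3$, and write $x_+=\max\{x,0\}$. The *scales* are $t=1,4,16,\dots,T$, where $T$ is the first power of 4 that exceeds every distance. Put $\Delta_t=g(t)-g(t/4)$. For $x\ge0$ and every scale $t'$,

$$\sum_{t\le x}\Delta_t\le g(x),\qquad \sum_{t<t'}\Delta_t=g(t'/4).\tag{1}$$

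For $x\in P\cup F$, let $\rho(x)$ be the least radius of a closed ball around $x$ containing at least $a$ points of $P$. If $n\ge Mu$, define $R(x)$ in the same way with $Mu$ points. Both functions are 1-Lipschitz.

Scan $P$ in nondecreasing order of $R$, and make $p$ a *hub* unless an earlier hub is within $4R(p)$. Distinct hubs $h,h'$ are then more than $4\max\{R(h),R(h')\}$ apart. Define

$$\psi(x)=\min_{\text{hubs }h}\max\{d(x,h),R(h)\}.$$

This function is 1-Lipschitz. It satisfies $\rho\le R\le2\psi$ everywhere and $\psi\le4R$ on $P$. If $n<Mu$, there are no hubs and we put $\psi=\infty$.

#### First layer

A *request* is a pair $(p,t)$ with $p\in P$ and $10Mt\le\rho(p)$. Two distinct requests *conflict* if they have the same scale $t$ and their points are within $4t$.

A *run* repeatedly picks an unprocessed request as a *pivot*. The pivot absorbs itself and all unprocessed requests that conflict with it, and these become processed. Record a partial run by a vector $x$ indexed by requests. Its entry is 1 for an unprocessed request, the number of absorbed requests for a pivot, and 0 otherwise.

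Suppose $N$ requests are unprocessed and the next pivot is uniformly random. An unprocessed request with $z$ unprocessed conflicts gains $z$ with probability $1/N$ and loses 1 with probability $z/N$. So the vector of an unfinished run is the average of the vectors of its one-step extensions.

Start with the empty run, whose vector is $\mathbf 1$. Repeatedly replace each unfinished run by all its one-step extensions. After each round, find a basic solution of the linear system expressing $\mathbf 1$ as a convex combination of the current vectors, and discard the runs outside its support. The number of runs kept is at most one more than the number of requests.

In polynomial time this gives a list of complete runs with $\mathbf 1$ in the convex hull of their vectors. We build one surrogate from each run.

Take the pivots $(c,t)$ in increasing order of scale. Let $U_{c,t}$ be the ball $\{y\in F:d(c,y)<t\}$ together with all sets of smaller scale that meet this ball.

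By induction, all sites of $U_{c,t}$ are at distance less than $2t$ from $c$, because sets of smaller scale have diameter at most $t$. Sets of the same scale are therefore disjoint.

The family is also laminar, again by induction. Suppose a set $V$ of smaller scale meets $U_{c,t}$. Then $V$ meets the ball, or it is nested with a set of smaller scale that meets the ball. In either case $V\subseteq U_{c,t}$.

The first layer contributes

$$\Lambda_1(S)=\sum_{\text{pivots }(c,t)}\Delta_t\,x_{c,t}\,\big(1-|S\cap U_{c,t}|\big)_+ .$$

Call a request $(p,t)$ *hit* if the set of its pivot contains a center. In that case $d(p,S)<6t$. Thus $\Lambda_1(S)$ is the sum of $\Delta_t$ over the requests that are not hit.

Add all singletons to the family and call its maximal members *atoms*. A site $y\in U_{c,t}$ has $\rho(y)\ge(10M-2)t\ge8Mt$. Hence every atom $A$ satisfies

$$\operatorname{diam}A\le\frac{\rho(y)}{2M}\le\frac{\psi(y)}{M}\qquad\text{for all }y\in A.\tag{2}$$

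#### Second layer

Call $p\in P$ *active* at scale $t$ if $(p,t)$ is not a request, that is, if $\rho(p)<10Mt$. Join an active point to every atom at distance less than $t$ from it. Consider the connected components of this graph that contain an active point. They only grow as $t$ increases, and at scale $T$ one component contains everything.

**Claim.** *If $p$ is active at scale $t$ and $\psi(p)>3Ht$, then all points and sites of its component are within $Ht$ of $p$.*

*Proof.* An atom adjacent to an active point contains a site with $\rho<(10M+1)t$. By (2), its diameter is at most $6t$. So two active points adjacent to the same atom are less than $8t$ apart, and every site of the component is within $7t$ of one of its active points.

Suppose the component has an active point at distance at least $30M^3t$ from $p$. A path to that point contains, for each $j=0,\dots,M^2-1$, an active point whose distance from $p$ lies in $[30Mjt,\,30Mjt+8t)$. These points are pairwise more than $20Mt$ apart.

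Their closed balls of radius $10Mt$ are disjoint, and each contains at least $a$ points. So at least $M^2a=Mu$ points lie within $30M^3t$ of $p$. This is impossible if $n<Mu$. Otherwise it gives $\psi(p)\le4R(p)\le3Ht$, a contradiction. Since $30M^3t+7t\le Ht$, the claim follows. ∎

Call a component at scale $t$ *small* if all its active points have $\psi>3MHt$, and *large* otherwise. A large component stays large as it grows. The Claim has two consequences.

- A small component lies within $Ht$ of each of its active points, and each of its sites $y$ has $\psi(y)\ge2MHt$. So its diameter is at most $\psi(y)/M$.
- Every active point $p$ of a large component has $\psi(p)\le4MHt$. Otherwise the Claim and the Lipschitz property would make the component small.

Let $n_Z$ be the number of active points of a component $Z$, and let $|S\cap Z|$ count the centers at its sites. The second layer contributes

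$$\Lambda_2(S)=\sum_t\Delta_t\sum_{Z\text{ small at scale }t}\big(n_Z-u\,|S\cap Z|\big)_+ .$$

Add the site sets of the small components to the family. They are unions of atoms and are mutually nested or disjoint, so the resulting family $\mathcal L$ is laminar. Terms of $\Lambda_1+\Lambda_2$ that belong to the same set are added to form $\varphi_U$. Terms whose set is empty form $\Lambda_0$.

By (2) and the first consequence above, every maximal $W\in\mathcal L$ satisfies

$$\operatorname{diam}W\le\psi(y)/M\qquad\text{for all }y\in W.\tag{3}$$

#### Third layer

If there are no hubs, there are no tokens. Otherwise attach each point to a hub attaining the minimum in $\psi$.

Every point attached to $h$ has $\psi\ge R(h)$. A point within $R(h)$ of $h$ is more than $3R(h)$ from every other hub, so it is attached to $h$ and has $\psi=R(h)$. There are at least $Mu$ such points.

Sort the points attached to $h$ by nondecreasing $\psi$. Cut them into blocks of $u$ points, the last possibly incomplete. Each complete block gives a token $(h,s)$, where $s$ is the largest value of $\psi$ in the block. The first $M$ tokens of $h$ have $s=R(h)$. In total there are at most $n/u\le k$ tokens.

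The *excess* of the token $(h,s)$ for a maximal set $W$ is $e=(d(h,W)-s)_+$, and its cost for $W$ is $u\,g(e)$. The surrogate is

$$\Lambda=\Lambda_1+\Lambda_2+\mathrm{tok}.$$

#### Proof of (a)

Let $d_p$ be the distance from $p$ to its center in the given assignment.

If $U_{c,t}$ contains no center, then $d_c\ge t$. Hence

$$\Lambda_1(S)\le\sum_{\text{requests }(p,t)}\Delta_t\,x_{p,t}\,\mathbb I[d_p\ge t].$$

The right side is linear in $x$. So for some run in the list it is at most its value at $x=\mathbf 1$. Fix that run.

An active point with $d_p<t$ has its center in its own component. At most $u|S\cap Z|$ points of a component $Z$ can be of this kind. Therefore $\Lambda_2(S)$ is at most the sum of $\Delta_t\,\mathbb I[d_p\ge t]$ over the pairs $(p,t)$ that are not requests. By (1), $\Lambda_1(S)+\Lambda_2(S)\le Q$.

Finally, match each token fractionally to the centers, giving weight $1/u$ to the center of each point in its block. Every token has total weight 1, and every center has total weight at most 1.

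If a point $p$ in the block of $(h,s)$ has its center in $W$, then $d(h,W)\le s+d_p$. So the excess is at most $d_p$, and the fractional matching costs at most $Q$. Integrality of bipartite matching gives $\mathrm{tok}(S)\le Q$, and hence $\Lambda(S)\le2Q$.

#### Proof of (b)

We build one assignment for each layer and then combine them.

**Near points.** Call $p$ *near* if one of its requests is hit, and let $t_p$ be the least scale of such a request. Some center $y$ then has $d(p,y)<6t_p<\rho(p)/2$. It follows that

$$d(p,y)<\rho(p)-d(p,y)\le\rho(y).$$

So if every near point is sent to such a center, each center receives fewer than $a$ of them.

**The partial assignment $\tau$.** Go through the scales in increasing order. In each small component, assign its unassigned active points, near or not, to its centers as long as some center there has load below $u$.

Components only grow, so an earlier pair of a point and its center lies entirely inside or entirely outside the current component $Z$. Hence exactly $(n_Z-u|S\cap Z|)_+$ points of $Z$ remain unassigned after this step. A point assigned at scale $t$ satisfies

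$$d(p,\tau(p))\le Ht\le\psi(\tau(p))/M.\tag{4}$$

For a point $p$ that is not near, let $t_p$ be the first scale at which it is active and either gets assigned or lies in a large component. This scale exists, because at scale $T$ there is a single component and $n\le ku$.

If $\tau$ assigns such a point, it does so at scale $t_p$, since large components stay large. Otherwise $\psi(p)\le4MHt_p$.

For every point $p$ and every scale $t<t_p$, either $(p,t)$ is a request that is not hit, or $p$ remains unassigned in a small component at scale $t$. By (1),

$$\sum_p g(t_p/4)\le\Lambda_1(S)+\Lambda_2(S).\tag{5}$$

If there are no hubs, then $\tau$ assigns every point. In that case we skip the next two steps and set $e_p=0$ for all $p$.

**The assignment $\sigma$.** Take an optimal matching of the tokens. For each hub and each $j\ge1$, send block $j+1$ to the center matched to token $j$. Divide block 1 equally among the centers matched to the first $M$ tokens. The loads are at most $u+a$.

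Suppose $p$ is sent through the token $(h,s)$ to a center $y$ in the maximal set $W$. Let $e_p$ be the excess of that token for $W$. By the sorting, $s\le\psi(p)$. Since $u+a\le2u$,

$$\sum_p g(e_p)\le2\,\mathrm{tok}(S).\tag{6}$$

Let $y_0$ be the site of $W$ nearest to $h$. Both $d(h,y_0)$ and $\psi(y_0)$ are at most $s+e_p$. By (3), both $d(h,y)$ and $\psi(y)$ are at most $(1+1/M)(s+e_p)$. Using $d(p,h)\le\psi(p)$, we obtain

$$\psi(\sigma(p))\le(1+1/M)\big(\psi(p)+e_p\big),\qquad d(p,\sigma(p))\le3\big(\psi(p)+e_p\big).\tag{7}$$

**Extending $\tau$.** Apply Lemma 1 to $\sigma$ and $\tau$ with $b=u+a$. The resulting loads are at most $u+3a$.

Consider a point $p$ that is neither near nor assigned by $\tau$, with chain $p_1,\dots,p_j$. Put $z_i=\psi(p_i)+e_{p_i}$ and $E_p=\max_i e_{p_i}$. Since $\sigma(p_i)=\tau(p_{i+1})$, inequalities (4) and (7) give

$$d(\sigma(p_i),p_{i+1})\le z_i,\qquad z_{i+1}\le(1+1/M)^2z_i+E_p .$$

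As $(1+1/M)^{2M}<8$, every $z_i$ is at most $8(\psi(p)+ME_p)$. The distance from $p$ to its new center is therefore at most

$$4\sum_{i\le j}z_i\le32M\big(4MHt_p+ME_p\big)\le\lambda_1\max\{t_p/4,\,E_p\},$$

where $\lambda_1=544M^2H$.

**The assignment $\beta$.** Finally, send the near points to the centers found for them in the first step. The loads are now at most $u+4a=(1+4/M)u$.

A near point, or any other point assigned by $\tau$, travels at most $\lambda_1t_p/4$. The remaining points have disjoint chains. By (5) and (6),

$$\sum_p g\big(d(p,\beta(p))/\lambda_1\big)\le\sum_p g(t_p/4)+\sum_p g(e_p)\le2\Lambda(S).\qquad∎$$

### Proof of Theorem (2)

**Normalization.** Put $M=\lceil6/\varepsilon\rceil$ and $\lambda=2M\lambda_1=O(\varepsilon^{-6})$. We may assume $u\le n$, and feasibility gives $n\le ku$.

Replace $g$ by $\min\{g,24Q+1\}$. The optimal solution remains feasible, and a sum of at most $24Q$ contains no truncated term.

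Rescale the distances, and the argument of $g$, so that all distances are integer multiples of $\lambda$. Then set $g=0$ on $[0,1)$. This changes neither $g(x)$ nor $g(x/\lambda)$ for any distance $x$.

Apply Theorem (3) to the instance with $M$ coincident copies of each point, cap $Mu$, and loss $g/M$ per copy. By part (a), some surrogate has $\Lambda(S^*)\le2Q$, where $S^*$ is the placement of an optimal solution.

**Options.** Options refer to the original points. Let $0<\delta\le1$. For each label $c$ and site $y$, round each $g(d(p,y))$ down to a multiple of $\delta Q/n$. For every rounded charge at most $Q$, find a least-price option with that rounded charge, by dynamic programming over size and rounded charge. If $Q=0$, simply keep the heaviest points of zero loss, up to $u$ of them.

This gives polynomially many options. Among them is a choice with placement $S^*$, total price at most $B^*$ and total charge at most $(1+\delta)Q$. We take $\delta=1$.

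**The network.** For each surrogate, build the following network.

- Each label supplies one unit. Each of its options $(y,K_c)$ is an arc to the node $\{y\}\in\mathcal L$. This arc has the option's price, and its cost is the option's charge. All other arcs have price zero.
- Each $U\in\mathcal L$ has a successor: its parent in $\mathcal L$, or a new exit node if $U$ is maximal. Force $k$ units from $U$ to its successor by adjusting supplies. Add $k$ unit arcs in the opposite direction, with costs $\varphi_U(k-i)-\varphi_U(k-i+1)$ for $i=1,\dots,k$.
- Each token demands one unit. It has an arc from every exit node, with the corresponding token cost.
- A sink demands the remaining units. It has $k$ arcs of cost zero from every exit node.
- One separate forced arc has cost $\Lambda_0+\sum_U\varphi_U(k)$.

An integral flow chooses one option per label, and hence a placement $S$. The net flow from $U$ to its successor is $|S\cap U|$.

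The costs of the backward arcs at $U$ are nonnegative and nondecreasing. So the cheapest way to realize this net flow costs $\varphi_U(|S\cap U|)-\varphi_U(k)$. The cheapest flow with given options therefore costs exactly their total charge plus $\Lambda(S)$.

For some surrogate there is thus a flow of price at most $B^*$ and cost at most $4Q$. For a trial budget $B$, run Lemma 2 on every network with $C=4Q$. Call $B$ successful if this returns a flow of price at most $B$ and cost at most $12Q$.

Every $B\ge B^*$ is successful. Binary search between $-1$ and $w(P)$ finds a successful $B$ for which $B-1$ is unsuccessful, so $B\le B^*$. We obtain options with total price at most $B^*$, total charge $\chi$ and placement $S$, where $\chi+\Lambda(S)\le12Q$.

**The clustering.** Let $\beta$ be the assignment of copies from Theorem (3)(b). Its loads are at most $(M+4)u$. Let $\tau$ send all copies of each kept point to the center of its own label. Its loads are at most $Mu$. Apply Lemma 1 with $\sigma=\beta$ to extend $\tau$ with loads at most $(M+6)u$.

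A copy that is not kept reaches its center along fewer than $2M$ edges. Each edge joins a copy to its center under $\beta$ or $\tau$. So the copy's distance divided by $\lambda$ is at most its longest edge divided by $\lambda_1$.

Different chains use different edges. With distances divided by $\lambda$, these copies therefore have total loss at most $2\Lambda(S)+\chi$. The kept copies add at most $\chi$, for a total of at most $24Q$.

Averaging over copies gives a fractional assignment of the original points. It leaves every kept point with its label, has loads at most $(1+\varepsilon)u$, and has the same total loss. Fix the kept points and assign the others by a minimum-cost flow, with costs $g(d(p,y_c)/\lambda)$ and total loads at most $\lceil(1+\varepsilon)u\rceil$. This gives an integral clustering of loss at most $24Q$. Only points that are not kept can change label, so the moving cost is at most $B^*$. ∎

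### Proof of Theorem (4)

Rescale so that distances are integer multiples of 24. Build only the first layer, with every pair $(p,t)$ as a request. Use the loss that equals $(24x)^q$ for $x\ge1$ and is zero below 1. The list of runs, laminarity and the bound $6t$ did not depend on which pairs were requests.

Every request of scale $T$ is hit. If $t_p$ is the first scale at which the request of $p$ is hit, then $d(p,S)/24\le t_p/4$. By (1), every surrogate satisfies

$$\sum_p d(p,S)^q\le\Lambda(S).$$

As in part (a) above, some surrogate has $\Lambda(S^*)\le24^q\,\mathrm{OPT}$.

Try $Q=0$ and the powers of $1+\delta$, so that for one trial $\mathrm{OPT}\le Q\le(1+\delta)\mathrm{OPT}$. Build options with the loss $x^q$ and no cap. Lemma 2 gives options of price at most $B$ with

$$\chi+\Lambda(S)\le(2+\delta)(1+\delta+24^q)\,Q.$$

Leave the kept points in place and send every other point to its nearest center. The objective is at most $\chi+\Lambda(S)$. Choosing $\delta$ small enough and returning the best trial proves the first statement.

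In the label-consistent model, give each old center a label, adding empty labels if there are fewer than $k$. Allow a nonempty kept set only when the option's site is the label's old center. Newly arrived points are never kept and have no price.

The optimal solution is still represented. Its retained old centers use their own labels. Its new centers use other labels with empty kept sets, and any remaining labels repeat a site. The total price equals its relabeling cost. The relabeling cost of our output is at most its price, so the same argument applies. ∎

### Proof of Theorem (5)

Let $N$ be a maximal set of points that are pairwise more than $D$ apart. The *gain* of label $c$ at a point $v$ is the total moving cost of the points of $\Pi^{-1}(c)$ within $D$ of $v$.

Choose an anchor in $P$ for every label, maximizing the total gain subject to every point of $N$ being an anchor. This is an assignment problem. Labels are matched to the points of $N$ and to $k-|N|$ free slots, and a label in a free slot takes its best anchor.

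Each point keeps its label if it is within $D$ of that label's anchor. Otherwise it joins a label whose anchor is within $D$, which exists by the maximality of $N$. All diameters are at most $2D$, and the moving cost is $w(P)$ minus the total gain.

In an optimal solution, the points of $N$ lie in different clusters. Anchor each nonempty cluster at one of its members, using the point of $N$ if it contains one. Anchor empty clusters anywhere. This choice is feasible, and its gain is at least the weight kept by the optimal solution. So our moving cost is at most the optimum.

Finally, Feder and Greene (1988) show that minimizing the largest cluster diameter in the plane under the $\ell_\infty$ metric is NP-hard to approximate within any constant factor below 2. An algorithm with a smaller factor here, run on an arbitrary initial clustering for each interpoint distance $D$, would give such an approximation. ∎
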